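# A Short Proof of the Tail-Field Representation Theorem, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Kalai and Smorodinsky single out conditioning on the tail field as the essentially unique way to decompose a suitably mixing process into components that are learnable and sufficient for prediction. Their theorem consists of five implications. This paper derives three of them, as stated, directly from martingale convergence, and obtains the uniqueness assertion without any mixing assumption. The other two implications are false as stated. Counterexamples are given, and the same short argument proves corrected versions of both.

## 1 Introduction

A Bayesian model writes the law of a stochastic process as a mixture $\mu=\int\mu_\theta\,d\lambda(\theta)$. The law does not determine the mixture, so one may ask which mixture best describes what an observer can find out. Jackson, Kalai and Smorodinsky (1998), henceforth JKS, propose two tests. Forecasts based on the data should approach those of someone who also knows $\theta$ (*learnability*). Someone who knows $\theta$ should have no use for early data when forecasting the distant future (*sufficiency for prediction*). Their leading example shows how the tests work.

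**Example 1:** A coin with a uniformly distributed bias is tossed forever. A constant parameter passes only the first test. A parameter that lists every toss passes only the second. The bias passes both, and up to null sets it generates the tail field.

**The Theorem of JKS.** Their Theorems 1–3, collected in their Corollary 1, make five assertions.[^1] In this list, "mixing" means asymptotically reverse-mixing.

- **(J1)** The tail representation is sufficient for prediction.
- **(J2)** If the tail representation is learnable, then $\mu$ is mixing.
- **(J3)** If $\mu$ is mixing, then the tail representation is learnable.
- **(J4)** If $\mu$ is mixing, then every learnable representation that is sufficient for prediction is asymptotically like the tail representation.
- **(J5)** If $\mu$ is mixing, then every representation that is asymptotically like the tail representation is learnable and sufficient for prediction.

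**Main Results.** I prove (J1), (J2) and (J4) with the original definitions, and remove the mixing hypothesis from (J4). I do not prove (J3) and (J5) as stated, because they are false. There are two reasons.

First, JKS define learnability uniformly over finite windows at all future dates, and their Lemma 1 asserts that this is the same as learning to forecast the next period. It is not. Assertion (J3) holds for next-period forecasts. For their definition it holds once the mixing condition is made uniform in the same way, and that strengthening is also necessary.

Second, asymptotic likeness concerns finite windows, while sufficiency concerns the whole distant future. Assertion (J5) holds under the uniform mixing condition when sufficiency is also restricted to finite windows. With these two changes, all five assertions are true together.

The proof places $\theta$ and the process on one probability space, where every forecast is a conditional probability. If a representation is sufficient for prediction, then $\theta$ decides every tail event. An observer who is told the tail therefore knows at least as much as one who sees only the data, and no more than one who is told $\theta$. When the forecasts of those two merge, hers must merge with them. A triangle inequality then gives uniqueness.

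**Relationship to Earlier Work.** The proof in JKS has seven lemmas. It also draws on results about weak merging, on Stinchcombe's (1990) results about countably generated $\sigma$-fields and their atoms, and on the theorem that a trivial tail implies K-mixing. Al-Najjar and Shmaya (2014, Proposition 5.1) point out that it further assumes that the tail components have trivial tails. They fill this gap with Theorem 15 of Berti and Rigo (2007). The proof below invokes none of these results. Beyond elementary measure theory, it needs only martingale convergence and the existence of regular conditional distributions.

Several steps are borrowed, and are proved here in full. The argument for Theorem 1 follows Berti and Rigo, but stops at sufficiency instead of passing to tail triviality and back. The double martingale limit in Theorem 2 is that of JKS, and Lemma 3 condenses the comparisons in their Lemmas 5–7. Lemma 2 is due to Blackwell and Dubins (1962) and is often called Hunt's lemma. I know of no earlier source for the comparison of the three observers, for uniqueness without mixing, or for the counterexamples.

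## 2 Definitions

Let $\Omega=\prod_{t\ge1}\Omega_t$ be a product of finite sets, with coordinates $X_t$, product $\sigma$-field $\mathcal F$, and a probability measure $\mu$. Put
$$\mathcal G_n^m=\sigma(X_s:n\le s\le m),\qquad \mathcal G_n=\mathcal G_n^n,\qquad \mathcal F_t=\mathcal G_1^t,\qquad \mathcal T=\bigcap_n\mathcal G_n^\infty,$$
and let $\mathcal F_0$ be trivial. A *history* of length $t$ is an atom of $\mathcal F_t$. A *cylinder* is an event in some $\mathcal F_t$. There are countably many cylinders.

For a measure $\nu$ and a path $\omega$, write $\nu^t$ for $\nu$ conditioned on the history of length $t$ that contains $\omega$. Thus $\nu^0=\nu$. To compare forecasts on finite windows, set
$$\mathcal W_{n,\ell}=\bigcup_{k\ge n}\mathcal G_k^{k+\ell},\qquad \|\nu-\rho\|_{n,\ell}=\sup_{A\in\mathcal W_{n,\ell}}|\nu(A)-\rho(A)|.$$
As $n\to\infty$, these seminorms decrease to a seminorm $\|\cdot\|_{\infty,\ell}$.

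### Representations

**Definition:** A *representation* consists of a probability space $(\Theta,\mathcal B,\lambda)$ and probability measures $\mu_\theta$ on $\Omega$ such that, for each $A\in\mathcal F$, the map $\theta\mapsto\mu_\theta(A)$ is measurable and has integral $\mu(A)$.

Let $\tau=\tau_\omega$ be a regular conditional distribution of $\mu$ given $\mathcal T$. One exists because $\Omega$ is compact and metrizable. The *tail representation* has $(\Theta,\mathcal B,\lambda)=(\Omega,\mathcal F,\mu)$ and $\mu_\theta=\tau_\theta$.

A representation defines a joint law $P(d\theta,d\omega)=\lambda(d\theta)\mu_\theta(d\omega)$ whose second marginal is $\mu$. "Almost surely" (a.s.) refers to $P$. By Fubini's theorem, it means for $\lambda$-a.e. $\theta$ and $\mu_\theta$-a.e. $\omega$.

### Sufficiency for Prediction

**Definition:** A representation is *sufficient for prediction* if, a.s., for every $t$,
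$$\lim_n\sup_{A\in\mathcal G_n^\infty}|\mu_\theta^t(A)-\mu_\theta(A)|=0.$$
It is *locally sufficient* if, a.s., $\|\mu_\theta^t-\mu_\theta\|_{\infty,\ell}=0$ for all $t$ and $\ell$.

The first notion is that of JKS, and it implies the second.

### Learnability

Given families of cylinders $\mathcal A_t$, consider the condition
$$\lim_t\sup_{A\in\mathcal A_t}|\mu_\theta^t(A)-\mu^t(A)|=0\quad\text{a.s.}\tag{1}$$

**Definition:** A representation is *learnable* if (1) holds with $\mathcal A_t=\mathcal W_{t,\ell}$ for every $\ell$. It is *one-step learnable* if (1) holds with $\mathcal A_t=\mathcal G_{t+1}$.

Again the first notion is that of JKS, and it implies the second. The second is the weak merging of Kalai and Lehrer (1994), and is the definition of learnability used by Al-Najjar and Shmaya (2014).

### Asymptotic Reverse-Mixing

The effect of the distant future on the date-$t$ forecast of $A$ is
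$$r_t(A)=\limsup_n\limsup_k\big|\mu(A\mid\mathcal F_t\vee\mathcal G_n^{n+k})-\mu(A\mid\mathcal F_t)\big|.$$
Consider the condition
$$\lim_t\sup_{A\in\mathcal A_t}r_t(A)=0\quad\mu\text{-a.e.}\tag{2}$$

**Definition:** The measure $\mu$ is *asymptotically reverse-mixing* if (2) holds with $\mathcal A_t=\mathcal G_{t+1}$. It is *uniformly reverse-mixing* if (2) holds with $\mathcal A_t=\mathcal W_{t,\ell}$ for every $\ell$.

The first notion is that of JKS, since a maximum over finitely many events commutes with upper limits. The second implies the first.

## 3 The Main Theorems

The proofs are in the appendix.

**Theorem 1:** *The tail representation is sufficient for prediction.*

**Theorem 2:** *The following are equivalent:*

*(i) $\mu$ is asymptotically reverse-mixing;*

*(ii) the tail representation is one-step learnable;*

*(iii) some representation is one-step learnable and sufficient for prediction.*

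*The three statements are also equivalent when "asymptotically reverse-mixing" is replaced by "uniformly reverse-mixing" and "one-step learnable" by "learnable".*

Theorem 1 is (J1). Theorem 2 contains (J2) and both corrected forms of (J3).

### Representations Asymptotically like the Tail Representation

**Definition:** A representation is *asymptotically like the tail representation* if, a.s., for every $\ell$,
$$\lim_K\ \sup_{t\ge0}\ \|\mu_\theta^t-\tau^t\|_{\max(t,K),\ell}=0.\tag{3}$$

This is the definition of JKS: the date-$t$ forecasts are compared on all windows that begin no earlier than $t$ and no earlier than $K$.[^2]

**Theorem 3:**

*(a) For every $\mu$, a representation that is learnable and sufficient for prediction is asymptotically like the tail representation.*

*(b) If $\mu$ is uniformly reverse-mixing, then a representation is asymptotically like the tail representation if and only if it is learnable and locally sufficient.*

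*(c) If $\mu$ is asymptotically reverse-mixing, then a representation that is asymptotically like the tail representation is one-step learnable and locally sufficient.*

Part (a) strengthens (J4). Parts (b) and (c) correct (J5). In particular, the existence and uniqueness question of JKS has the following answer, with their own notions of learnability, sufficiency and likeness.

**Corollary 1:** *A learnable representation that is sufficient for prediction exists if and only if $\mu$ is uniformly reverse-mixing. In that case the tail representation is one, and every other is asymptotically like it.*

## 4 Discussion of Learnability and Sufficiency

This section shows that the corrections are needed. The first two examples use a coin whose bias drifts slowly. The observer can track the current bias, but cannot tell where it will go.

Let $\Omega_t=\{0,1\}$, let $\theta=(\theta_0,\theta_1,\dots)$ be independent fair bits, and fix a map $j$ from the nonnegative integers to themselves. Let $f_\theta:[0,\infty)\to[0,1]$ interpolate linearly between the values $f_\theta(i)=\theta_{j(i)}$. Under $\mu_\theta$ the coordinates are independent, and $X_t=1$ with probability
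$$p_t=f_\theta\big(\sqrt{\log_2t}\,\big).$$
Let $\mu$ be the mixture. At the date $t_i=2^{i^2}$ we have $X_{t_i}=\theta_{j(i)}$ a.s.

The components are product measures, so this representation is sufficient for prediction. It is also one-step learnable. Indeed, $f_\theta$ is 1-Lipschitz, so $t(p_{t+1}-p_t)\to0$ and
$$p_{t+1}-\frac1t\sum_{s\le t}p_s=\frac1t\sum_{s\le t}s\,(p_{s+1}-p_s)\longrightarrow0.$$
By the strong law of large numbers, $D_t=|p_{t+1}-t^{-1}\sum_{s\le t}X_s|\to0$ a.s. The forecasts of $\{X_{t+1}=1\}$ under $\mu_\theta^t$ and $\mu^t$ are $p_{t+1}$ and $E[p_{t+1}\mid\mathcal F_t]$. They differ by at most $D_t+E[D_t\mid\mathcal F_t]$, which tends to zero a.s. by Lemma 2 in the appendix. Theorem 2 now shows that $\mu$ is asymptotically reverse-mixing for every choice of $j$.

**Example 2:** *Assertion (J3) is false.* Let $j$ take every value infinitely often. (The device of recurring parameters comes from Example 3 of JKS.) Each $\theta_m$ is then a.s. equal to a tail variable, namely the upper limit of $X_{t_i}$ along $\{i:j(i)=m\}$.

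Given $t$, choose $m$ so that $p_1,\dots,p_t$ do not involve $\theta_m$. Choose $i$ with $j(i)=m$ and $t_i>t$. The event $A=\{X_{t_i}=1\}$ is independent of $\mathcal F_t$ and a.s. equal to a tail event. Hence $\mu^t(A)=1/2$ and $\tau^t(A)\in\{0,1\}$ a.s., so
$$\|\tau^t-\mu^t\|_{t,\ell}\ge\tfrac12\quad\text{a.s., for all }t\ge1\text{ and all }\ell.$$
The tail representation is therefore one-step learnable but not learnable, which also refutes Lemma 1 of JKS. By Theorem 2, no representation of this $\mu$ is both learnable and sufficient for prediction.

**Example 3:** *Reading "learnable" as "one-step learnable" throughout would make (J4) false.* Let $j(i)=i$. For fixed $t$ and large $n$, the sequences $(p_s)_{s\le t}$ and $(p_s)_{s\ge n}$ involve disjoint sets of bits. Thus $\mathcal F_t$ and $\mathcal G_n^\infty$ are independent under $\mu$, and consequently $\tau=\mu$ a.s. For fixed $t$ and all large $i$,
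$$\mu_\theta^t(X_{t_i}=1)=\theta_i,\qquad \tau^t(X_{t_i}=1)=\tfrac12.$$
So (3) fails, although the representation is one-step learnable and sufficient for prediction.

The last example uses the fact, familiar from Kakutani (1948), that vanishing biases can make product measures mutually singular.

**Example 4:** *Assertion (J5) is false even for a fair coin.* Let $\mu$ be the law of independent fair signs $X_t\in\{-1,1\}$, so that $\tau=\mu$ a.s. Let $\theta$ also be a sequence of independent fair signs. Under $\nu_\theta$, let the $X_t$ be independent with means $\theta_t\,t^{-1/4}$. Averaging $\nu_\theta$ over $\theta$ gives $\mu$, so
$$\mu_\theta=\tfrac12(\nu_\theta+\nu_{-\theta})$$
defines a representation.

Given any history, the future under $\mu_\theta$ is a mixture of product measures in which $X_s$ has mean $\pm s^{-1/4}$. Coupling coordinate by coordinate gives
$$\|\mu_\theta^t-\mu^t\|_{n,\ell}\le(\ell+1)\,n^{-1/4}.$$
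The representation is therefore learnable and asymptotically like the tail representation.

Now fix $\theta$. Since $\sum t^{-3/2}<\infty$, Kolmogorov's strong law shows that $n^{-3/4}\sum_{t\le n}\theta_tX_t$ tends to $4/3$ a.e. under $\nu_\theta$, and to $-4/3$ a.e. under $\nu_{-\theta}$. The event $S$ that the limit is $4/3$ lies in every $\mathcal G_n^\infty$, and $\mu_\theta(S)=1/2$. But $X_1=\theta_1$ under $\nu_\theta$ and $X_1=-\theta_1$ under $\nu_{-\theta}$, so $\mu_\theta^1(S)\in\{0,1\}$. Sufficiency for prediction fails for every $\theta$.

This locates the second error in JKS: the proof of their Lemma 7 checks sufficiency only on finite windows.

## 5 Additional Remarks

Condition (iii) of Theorem 2 allows one to verify mixing without computing the tail field. For instance, it shows that the corrected theorem still covers de Finetti's case. Suppose that $\mu_\theta$ is i.i.d. with marginal $\theta$, and let $D_t$ be the total variation distance between $\theta$ and the empirical distribution at date $t$. Comparing both $\mu_\theta^t$ and $\mu^t$ with independent draws from the empirical distribution gives
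$$\|\mu_\theta^t-\mu^t\|_{t,\ell}\le(\ell+1)\big(D_t+E[D_t\mid\mathcal F_t]\big).$$
The right side tends to zero a.s. by the strong law and Lemma 2. Hence every mixture of i.i.d. processes on a finite set is uniformly reverse-mixing.

The proof of Theorem 2 works for arbitrary families of cylinders $\mathcal A_t$. It therefore also applies to intermediate notions of learning, such as forecasting over a horizon that grows with $t$.

## Appendix: Proofs

Regard $\mathcal B$ and the sub-$\sigma$-fields of $\mathcal F$ as $\sigma$-fields on $\Theta\times\Omega$. Martingale convergence is used in the following form. If $Y$ is bounded and the $\sigma$-fields $\mathcal K_n$ increase or decrease to $\mathcal K$, then $E[Y\mid\mathcal K_n]\to E[Y\mid\mathcal K]$ a.s. and in $L^1$.

The first two lemmas are standard.

**Lemma 1 (Bayes' rule):** *Let $\mathcal K$ be a sub-$\sigma$-field, $C$ a history of length $t$, and $A\in\mathcal F$. Almost surely on $C$, we have $P(C\mid\mathcal K)>0$ and*
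$$P(A\mid\mathcal K\vee\mathcal F_t)=\frac{P(A\cap C\mid\mathcal K)}{P(C\mid\mathcal K)}.$$
*In particular, $\mu_\theta^t(A)=P(A\mid\mathcal B\vee\mathcal F_t)$ and $\tau^t(A)=P(A\mid\mathcal T\vee\mathcal F_t)$ a.s.*

**Proof:** The set $N=\{P(C\mid\mathcal K)=0\}$ satisfies $P(N\cap C)=E[I_NP(C\mid\mathcal K)]=0$. Let $R$ be the ratio, defined as zero on $N$. The events of $\mathcal K\vee\mathcal F_t$ contained in $C$ have the form $H\cap C$ with $H\in\mathcal K$, and $E[I_{H\cap C}R]=E[I_HP(C\mid\mathcal K)R]=P(H\cap C\cap A)$. ∎

**Lemma 2 (Blackwell and Dubins):** *If $0\le D_t\le1$, $D_t\to0$ a.s., and the $\sigma$-fields $\mathcal K_t$ increase, then $E[D_t\mid\mathcal K_t]\to0$ a.s.*

**Proof:** Let $Y_s=\sup_{t\ge s}D_t$. For every $s$, we have $\limsup_tE[D_t\mid\mathcal K_t]\le\lim_tE[Y_s\mid\mathcal K_t]$ a.s. The right side has expectation $E[Y_s]$, which tends to zero as $s\to\infty$. ∎

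**Proof of Theorem 1:** Fix a history $C$ and put $g_n=\mu(C\mid\mathcal G_n^\infty)-\tau(C)$. Martingale convergence gives $E|g_n|\to0$. For a cylinder $A\in\mathcal G_n^\infty$, conditioning first on $\mathcal G_n^\infty\supset\mathcal T$ yields
$$|\tau(A\cap C)-\tau(A)\tau(C)|=\big|E[I_Ag_n\mid\mathcal T]\big|\le E\big[\,|g_n|\mid\mathcal T\big]\quad\text{a.s.}$$
Let $V_n$ be the supremum of the left side over these cylinders. They form a countable field that generates $\mathcal G_n^\infty$. Hence $E[V_n]\le E|g_n|$, and $V_n$ equals the supremum over all of $\mathcal G_n^\infty$. Since $V_n$ decreases, it tends to zero a.s. This holds simultaneously for the countably many histories $C$. Dividing by $\tau(C)$ whenever it is positive proves the theorem. ∎

Taking $C$ to be the realized history, which has positive $\tau$-measure a.s. by Lemma 1, we also obtain
$$\|\tau^t-\tau\|_{\infty,\ell}=0\quad\text{a.s., for all }t\text{ and }\ell.\tag{4}$$

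**Proof of Theorem 2:** Fix families of cylinders $\mathcal A_t$, and read learnability as (1) and mixing as (2). Both versions of the theorem follow once (i), (ii) and (iii) are shown to be equivalent to
$$\lim_t\sup_{A\in\mathcal A_t}|\tau^t(A)-\mu^t(A)|=0\quad\mu\text{-a.e.}\tag{5}$$
Since (5) involves only $\omega$, it can be checked or used under the joint law of any representation.

*(i) is equivalent to (5).* Apply Lemma 1 with $\mathcal K=\mathcal G_n^{n+k}$, and let $k\to\infty$ and then $n\to\infty$. The numerator and denominator converge a.s. to $\tau(A\cap C)$ and $\tau(C)$. At both stages the limiting denominator is a.s. positive on $C$, again by Lemma 1. Thus $r_t(A)=|\tau^t(A)-\mu^t(A)|$ a.s., simultaneously for all $t$ and all cylinders $A$.

*(ii) is equivalent to (5).* It suffices to show that $\tau_\theta=\tau_\omega$ a.s. in the tail representation. For $S\in\mathcal T$ we have $\tau_\theta(S)=I_S(\theta)$ for $\mu$-a.e. $\theta$, so $I_S(\omega)=I_S(\theta)$ a.s. Apply this to the countably many tail events $\{\tau(C)\le q\}$, with $C$ a history and $q$ rational.

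*(ii) implies (iii).* This follows from Theorem 1.

*(iii) implies (5).* Let $S\in\mathcal T$. For $\lambda$-a.e. $\theta$, sufficiency gives $\mu_\theta(S\cap C)=\mu_\theta(S)\mu_\theta(C)$ for every history $C$, and hence for every $C\in\mathcal F$. Taking $C=S$ shows that $\mu_\theta(S)\in\{0,1\}$, so $I_S(\omega)=\mu_\theta(S)$ a.s. Thus $\mathcal T\subset\mathcal B$ up to $P$-null sets. By Lemma 1 and the tower property,
$$\tau^t(A)-\mu^t(A)=E\big[\mu_\theta^t(A)-\mu^t(A)\mid\mathcal T\vee\mathcal F_t\big]\quad\text{a.s.}$$
Let $D_t$ be the supremum in (1). Since $\mathcal A_t$ is countable, the supremum in (5) is a.s. at most $E[D_t\mid\mathcal T\vee\mathcal F_t]$. This tends to zero by Lemma 2. ∎

**Lemma 3:** *A representation is asymptotically like the tail representation if and only if it is locally sufficient and*
$$\lim_t\|\mu_\theta^t-\tau^t\|_{t,\ell}=0\quad\text{a.s., for every }\ell.\tag{6}$$

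**Proof:** Fix $\ell$ and a point $(\theta,\omega)$ at which the conditional measures are defined and (4) holds. Put $a(t,n)=\|\mu_\theta^t-\tau^t\|_{n,\ell}$, which is nonincreasing in $n$. The supremum in (3) is at least $a(K,K)$ and at least each $a(t,\infty)$. For every $T\ge1$, it is at most $\max_{t<T}a(t,K)+\sup_{t\ge T}a(t,t)$. So (3) is equivalent to
$$a(t,t)\to0\qquad\text{and}\qquad a(t,\infty)=0\ \text{ for all }t\ge0.$$
The first condition is (6). By (4), $a(t,\infty)=\|\mu_\theta^t-\tau\|_{\infty,\ell}$. If these numbers all vanish, then $\|\mu_\theta^t-\mu_\theta\|_{\infty,\ell}\le a(t,\infty)+a(0,\infty)=0$, which is local sufficiency. Conversely, local sufficiency makes $a(t,\infty)$ independent of $t$. Since $a(t,\infty)\le a(t,t)$ for $t\ge1$, (6) forces the common value to be zero. ∎

**Proof of Theorem 3:** If $\mu$ is uniformly reverse-mixing, then (5) gives $\|\tau^t-\mu^t\|_{t,\ell}\to0$ a.s. for every $\ell$. By the triangle inequality, (6) is then equivalent to learnability, and Lemma 3 yields (b).

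Under the hypotheses of (a), Theorem 2 shows that $\mu$ is uniformly reverse-mixing. Sufficiency implies local sufficiency, so (a) follows from (b).

For (c), Lemma 3 gives local sufficiency and (6). Combining (6) with (5) for $\mathcal A_t=\mathcal G_{t+1}$ gives one-step learnability. ∎

Corollary 1 follows from Theorems 1, 2 and 3(a).

[^1]: All statements, definitions and numbering attributed to JKS refer to the discussion paper of May 6, 1998. I have not compared it with the journal text.

[^2]: JKS leave the range of $t$ implicit, but the proof of their Lemma 7 needs $t=0$. Including $t=0$ only strengthens the conclusion of Theorem 3(a), and the counterexamples in Section 4 are valid under either convention.
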